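# Sharp Worst Case Bounds for Weighted Pairwise Voting in Multi-label Ranking and Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking by pairwise comparison (RPC) and calibrated label ranking (CLR) can have a large regret even when their binary classifiers return exact probabilities. This paper studies how large, for weighted votes and exact probabilities. The rank loss regret of RPC is proved to be at most four times the sum of the absolute covariances between pairs of labels. An example with a single dependent pair shows that the constant four is the best possible. The worst risk of RPC is also determined: if the optimal rank loss is a fraction $\rho$ of the expected number of positive–negative pairs, then RPC loses at most a fraction $3\rho-4\rho^2$, and this curve is approached as the number $n$ of labels grows. On distributions with a constant normalizing factor, the worst normalized rank loss regret therefore tends to exactly $1/4$, where the previous lower bound was $1/6$. For CLR, the known lower bounds are proved to be exact for subset 0/1 loss and, when $n\ge 50$, for Jaccard distance and F-measure. Finally, the worst regret on these three metrics is shown to tend to 1 even with the best possible calibration threshold.

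**Keywords:** Multi-label learning, Regret, Pairwise preference, Label dependence

## 1. Introduction

A multi-label method assigns to an instance either a set of labels or a ranking of them. Ranking by pairwise comparison (RPC) trains one binary classifier for each pair of labels and sorts the labels by the votes they collect (Hüllermeier et al., 2008). Calibrated label ranking (CLR) inserts an artificial label in this ranking and predicts the labels above it (Fürnkranz et al., 2008).

Worst case regret has been used to compare multi-label methods by Dembczyński et al. (2012b) and Waegeman et al. (2014). Mello et al. (2022) applied it to RPC and CLR with weighted votes and exact probabilities, which is the setting of this whole paper. For $n$ labels, they showed that the regret of CLR can approach $n/(n+1)$ for subset 0/1 loss, $1-1/n$ for Jaccard distance and $1-(n+3)/(n+1)^2$ for F-measure. For RPC they obtained a normalized rank loss regret of $1/6$. No upper bound accompanies these four results. They also showed that one dependent pair of labels can make CLR fail, and proposed a better threshold as a possible remedy.

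The objective here is to find how far these results can be taken. The main result is the inequality

$$\text{rank loss regret of RPC}\ \le\ 4\sum_{i<j}|\operatorname{Cov}(Y_i,Y_j)|,$$

valid for every distribution, together with an example showing that 4 is the smallest constant that works for all $n$. A second result gives the worst risk of RPC at each level of the optimal risk, as $n$ grows. It shows that RPC has approximation ratio exactly 3 for rank loss. It also replaces $1/6$ by the sharp limit $1/4$ when the normalizing factor is constant. In contrast, the three lower bounds for CLR cannot be improved at all (for Jaccard distance and F-measure, when $n\ge50$). An ideal threshold reduces the worst subset 0/1 regret only from $n/(n+1)$ to $n/(n+2)$.

Several earlier results are close to these.

- Weighted voting recovers the right order when the votes follow a Bradley–Terry model (see Hastie and Tibshirani, 1998). This covers independent labels and mutually exclusive labels. Theorems 4 and 5 are sharp quantitative forms of these two facts.
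- Label dependence makes many pairwise convex surrogates inconsistent (Gao and Zhou, 2011; Dembczyński et al., 2012a). Those results do not bound the regret of voting.
- For 0/1 votes, sorting by score at most doubles the number of pairwise mistakes (Bansal et al., 2006; Balcan et al., 2008), and no deterministic reduction has a smaller factor (Ailon and Mohri, 2008). The upper bound in Theorem 2 combines a weighted version of the former result with a calculation in the manner of Cover and Hart (1967). The new point there is that one multi-label distribution makes both steps tight.

Section 2 fixes the definitions. Section 3 states and discusses the results, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Multi-label Learning

There are $n\ge3$ labels. A labelling $\mathbf y\in\{0,1\}^n$ is identified with its set of positive labels, of size $|\mathbf y|$. The empty and full labellings are $0_n$ and $1_n$, and $\mathbf y^{(i)}$ has $i$ as its only positive label.

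The feature vector is fixed, and $\mathbf P$ is the conditional distribution of the random labelling $\mathbf Y$. Write

$$p_i=\mathbf P(Y_i=1),\qquad q_i=1-p_i,\qquad d_{ij}=\mathbf P(Y_i\ne Y_j).$$

For a loss $L$, a prediction $\mathbf h$ has risk $R_L(\mathbf h)=\mathbb E L(\mathbf Y,\mathbf h)$. The smallest risk is $R_L^*$, and the regret is $r_L(\mathbf h)=R_L(\mathbf h)-R_L^*$.

### 2.1 Multi-label metrics

Subset 0/1 loss, Jaccard distance and F-measure loss are

$$L_s(\mathbf y,\mathbf h)=[\![\mathbf y\ne\mathbf h]\!],\qquad L_J(\mathbf y,\mathbf h)=\frac{|\mathbf y\triangle\mathbf h|}{|\mathbf y\cup\mathbf h|},\qquad L_F(\mathbf y,\mathbf h)=\frac{|\mathbf y\triangle\mathbf h|}{|\mathbf y|+|\mathbf h|},$$

with $0/0=0$. They satisfy $L_F\le L_J\le2L_F$, and $L_J$ obeys the triangle inequality (Levandowsky and Winter, 1971).

The rank loss $L_r$ counts the pairs in which a negative label is ranked above a positive one. The normalized rank loss $L_{\hat r}$ divides this count by the normalizing factor $|\mathbf y|(n-|\mathbf y|)$. The mean of this factor is

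$$N=\mathbb E\big[|\mathbf Y|(n-|\mathbf Y|)\big]=\sum_{i<j}d_{ij}.$$

### 2.2 Optimal Risk and Regret

A mode of $\mathbf P$ is optimal for subset 0/1 loss. Sorting by marginals is optimal for rank loss, and (Dembczyński et al., 2012a)

$$R_r^*=\sum_{i<j}\min\{\mathbf P(Y_i>Y_j),\mathbf P(Y_j>Y_i)\},\qquad r_r(\mathbf h)=\sum_{a\text{ above }b\text{ in }\mathbf h}(p_b-p_a)^+, \tag{1}$$

where $x^{\pm}=\max\{\pm x,0\}$.

### 2.3 Ranking by pairwise comparison

The weighted vote for $i$ against $j$, and the score of $i$, are

$$f(i,j)=\frac{\mathbf P(Y_i=1,Y_j=0)}{d_{ij}}=\frac12+\frac{p_i-p_j}{2d_{ij}},\qquad s_i=\sum_{j\ne i}f(i,j),$$

with the usual convention $f(i,j)=1/2$ when $d_{ij}=0$. The ranking $\mathbf h^{\rm rpc}$ sorts the labels by decreasing $s_i$. All results hold however ties are broken.

CLR gives label $i$ the score $s_i+p_i$ and the artificial label the score $\sum_jq_j$. Its prediction $\mathbf h^{\rm clr}$ thus consists of the labels with a positive margin

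$$\mu_i=2p_i-1+\sum_{j\ne i}\big(f(i,j)-q_j\big). \tag{2}$$

Since $d_{ij}\le1$,

$$p_i-p_j\le\mathbf P(Y_i>Y_j)\le f(i,j)\le1-\mathbf P(Y_j>Y_i)\le p_i+q_j. \tag{3}$$

The upper half of (3) also appears in Appendix B of Mello et al. (2022).

The weighting of the votes matters. Since $f(i,j)>1/2$ exactly when $p_i>p_j$, rounding exact votes to 0 or 1 sorts the labels by their marginals and gives no rank loss regret.

## 3. Theoretical insights

Several lower bounds come from one distribution. For $1\le m\le n-2$, $0<\delta<1/2$ and a small $\epsilon>0$, define

$$\mathbf Q_{m,\delta}(\mathbf y)=\begin{cases}1-\delta-m\epsilon,&\text{if }\mathbf y=\mathbf y^{(1)},\\ \delta,&\text{if }\mathbf y=1_n-\mathbf y^{(1)},\\ \epsilon,&\text{if }\mathbf y=\mathbf y^{(i)}\text{ with }2\le i\le m+1,\\0,&\text{otherwise.}\end{cases}$$

The use of masses $\epsilon$ to steer the votes is taken from Mello et al. (2022). An example with $n=5$ and $m=2$ is

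$$\mathbf Q(1,0,0,0,0)=69\%-2\epsilon,\quad \mathbf Q(0,1,1,1,1)=31\%,\quad \mathbf Q(\mathbf y^{(2)})=\mathbf Q(\mathbf y^{(3)})=\epsilon .$$

Label 1 is more than twice as likely as any other. Yet its score is about $2.76$, while labels 2 and 3 score about $2.81$.

**Proposition 1** *Consider $\mathbf Q_{m,\delta}$ with $\epsilon$ sufficiently small. Labels $2,\dots,m+1$ have a higher RPC score than label 1 if $\delta>\frac{m+1}{2n}$, and a higher CLR score if $\delta>\frac{m+3}{2(n+2)}$.*

**Proof** Let $2\le i\le m+1$. Label $i$ receives $1/2$ against each other label in this range and $1$ against each label $j>m+1$. As $\epsilon\to0$, every $f(1,j)$ tends to $1-\delta$. Hence

$$s_i-s_1\to\delta+\frac{m-1}{2}+(n-1-m)-(n-1)(1-\delta)=n\delta-\frac{m+1}2 .$$

For CLR, add $p_i-p_1\to2\delta-1$. ■

The next theorem shows that, for large $n$, no distribution is worse for RPC than this one.

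**Theorem 2** *For every distribution with $N>0$, the ratio $\rho=R_r^*/N$ satisfies*

$$\frac{R_r(\mathbf h^{\rm rpc})}{N}\le3\rho-4\rho^2 .$$

*For every $\delta\in(0,1/2)$ there is a sequence of distributions, with $n\to\infty$, along which $\rho\to\delta$ and the left-hand side tends to $3\delta-4\delta^2$.*

**Proof** See Appendix A. ■

Taking $\delta$ small shows that the supremum of $R_r(\mathbf h^{\rm rpc})/R_r^*$ over all $n$ and $\mathbf P$ is exactly 3. A uniformly random ranking has risk $N/2$, while the curve has its maximum $9/16$ at $\rho=3/8$. So RPC with perfect classifiers can be worse than a random ranking, by an amount approaching $N/16$ and by no more.

**Theorem 3** *Let $\mathcal C_n$ be the set of distributions on whose support $|\mathbf y|(n-|\mathbf y|)$ is a positive constant. Then*

$$\frac14-\frac1{4(n-1)}\le\sup_{\mathbf P\in\mathcal C_n}r_{\hat r}(\mathbf h^{\rm rpc})\le\frac14 .$$

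**Proof** On $\mathcal C_n$ the normalized regret is $r_r/N$, which is at most $2\rho-4\rho^2\le1/4$ by Theorem 2.

The distribution $\mathbf Q_{m,\delta}$ is in $\mathcal C_n$, with $N=n-1$. Let $\epsilon\to0$ and then $\delta\downarrow\frac{m+1}{2n}$. By Proposition 1 and (1), the supremum is at least

$$\frac{m}{n-1}\Big(1-\frac{m+1}{n}\Big)=\frac{m(n-1-m)}{n(n-1)} .$$

For $m=\lfloor(n-1)/2\rfloor$ the numerator is at least $n(n-2)/4$. ■

The lower bound exceeds $1/6$ for every $n\ge5$. The example of Mello et al. (2022) lies in $\mathcal C_n$ apart from its vanishing masses. On this class sorting by marginals is optimal, so all the regret is caused by the voting.

Outside $\mathcal C_n$ the bound $1/4$ fails, for a reason unrelated to voting. Take a set $A$ of $k=\lceil\sqrt n\rceil$ labels. Give probability $1/(k+2)$ to each singleton in $A$ and $2/(k+2)$ to the complement of $A$. Then $f(i,j)=1/3$ for $i\in A$ and $j\notin A$, and the votes within each group are $1/2$. So RPC ranks $A$ last, and its normalized risk is at least $\frac{k}{k+2}\cdot\frac{n-k}{n-1}\to1$. Ranking $A$ first has risk at most $\frac{k-1}{n-1}+\frac2{k+2}\to0$. Sorting by marginals makes the same mistake as RPC here.

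All of these distributions have strong dependence between most pairs of labels. The main theorem shows that a large rank loss regret is impossible without it.

**Theorem 4** *For every distribution,*

$$r_r(\mathbf h^{\rm rpc})\le4\sum_{i<j}|\operatorname{Cov}(Y_i,Y_j)| .$$

*For a given $n$, the constant cannot be less than $4(n-2)/(n-1)$, even when $(Y_1,Y_2),Y_3,\dots,Y_n$ are independent. Hence 4 is the best constant valid for all $n$.*

**Proof** See Appendix B. ■

A covariance of two labels is at most $1/4$ in absolute value. The regret is therefore at most the number of dependent pairs, however many labels there are. In the family with one dependent pair studied by Mello et al. (2022), RPC misorders on average at most one pair more than the optimal ranking.

Theorem 4 does not follow from a bound on each vote, because a tiny covariance between two rare labels can move their vote from $1/2$ to $1$. The proof weighs this change against the cost of the labels that are overtaken.

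The same inequality controls distributions with few positive labels.

**Theorem 5** *For every distribution,*

$$r_r(\mathbf h^{\rm rpc})\le4\sum_{i<j}\mathbf P(Y_i=Y_j=1)=2\,\mathbb E\big[|\mathbf Y|(|\mathbf Y|-1)\big].$$

*The constant 4 is the best one valid for all $n$, even when $|\mathbf Y|\le2$.*

**Proof** See Appendix C. ■

If no labelling has more than $k$ positive labels, the regret is at most $2k(k-1)$ for every $n$. The order $k^2$ is right. For $k\le n$ divisible by 4, the distribution in Appendix E of Mello et al. (2022), built on $k$ labels, has limiting rank loss regret at least $k^2/32$. Adding labels that are never positive preserves that regret.

For classification, the earlier lower bounds turn out to be the exact answers.

**Theorem 6** *The worst subset 0/1 regret of CLR is $\sup_{\mathbf P}r_s(\mathbf h^{\rm clr})=\frac n{n+1}$. If $n\ge50$, then also*

$$\sup_{\mathbf P}r_J(\mathbf h^{\rm clr})=1-\frac1n,\qquad \sup_{\mathbf P}r_F(\mathbf h^{\rm clr})=1-\frac{n+3}{(n+1)^2}.$$

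**Proof** See Appendix D. ■

The value 50 has not been optimized, but some restriction is needed for F-measure. At $n=3$ the formula gives $5/8$, whereas Theorem 10 of Mello et al. (2022) gives a regret approaching $2/3$.

It remains to ask whether another threshold would help. Sort the labels by their CLR scores, and let $\mathbf h^{\rm cut}$ be the prefix of this ranking, possibly empty, with the least risk for the loss under consideration. No rule for choosing the threshold can do better, even one that knows $\mathbf P$.

**Theorem 7** *With the best threshold, $\sup_{\mathbf P}r_s(\mathbf h^{\rm cut})=\frac n{n+2}$. For Jaccard distance and F-measure loss,*

$$1-\frac5{\sqrt n}\le\sup_{\mathbf P}r_L(\mathbf h^{\rm cut})\le1-\frac1{10\sqrt n}.$$

**Proof** See Appendix E. ■

For the last two metrics, the best threshold widens the gap to the maximal regret from order $1/n$ to order $1/\sqrt n$. All three worst regrets still tend to 1.

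## 4. Conclusion

With exact probabilities, weighted pairwise voting behaves differently in ranking and in classification. Its rank loss is within a factor of three of the optimum, and its rank loss regret is at most four times the total absolute covariance of the labels. Both constants are sharp. For subset 0/1 loss, Jaccard distance and F-measure, the worst regret tends to 1 for every threshold, so a remedy must change the ranking itself.

Some finite-$n$ questions remain. The exact value in Theorem 3 is not determined, and the best constant in Theorem 4 is only known to lie between $4(n-2)/(n-1)$ and $4$. The effect of estimation error in the binary classifiers has not been considered.

## Appendix A. Proof of Theorem 2

For 0/1 votes the following lemma is due to Bansal et al. (2006). A proof for weighted votes is included.

**Lemma 8** *Let $f(i,j)\in[0,1]$ be any votes with $f(i,j)+f(j,i)=1$, and sort the labels by score. For a partition $(A,B)$ of the labels, let $I$ count the pairs $(a,b)\in A\times B$ with $a$ above $b$. Then $I\le2\sum_{a\in A,b\in B}f(a,b)$.*

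**Proof** Number the labels from the bottom of the ranking to the top, and put $t_k=s_k+1/2$. This sequence is nondecreasing. Counting the votes among the first $l$ labels gives

$$\sum_{k\le l}t_k\ge \frac{l^2}2=\sum_{k\le l}\Big(k-\frac12\Big).$$

Let $\xi_k=[\![k\in A]\!]$, and let $\eta_1\ge\dots\ge\eta_n\ge0$ be the slopes of the least concave majorant of $l\mapsto\sum_{k\le l}\xi_k$, for $0\le l\le n$. The partial sums of $\eta$ dominate those of $\xi$, with equality at $l=n$. Two summations by parts give

$$\frac{|A|^2}2+\sum_{a\in A,b\in B}f(a,b)=\sum_k\xi_kt_k\ge\sum_k\eta_kt_k\ge\sum_k\eta_k\Big(k-\frac12\Big).$$

The vertices of the majorant divide the ranking into blocks. Suppose a block contains $\alpha$ labels of $A$ and $\beta$ labels of $B$, and has $\alpha_0$ and $\beta_0$ such labels below it. On this block $\eta_k=\alpha/(\alpha+\beta)$, so it contributes

$$\alpha\Big(\alpha_0+\beta_0+\frac{\alpha+\beta}2\Big)\ge\alpha\Big(\alpha_0+\frac\alpha2\Big)+\frac{\alpha(\beta_0+\beta)}2$$

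to the last sum. Over all blocks, the first terms on the right add up to $|A|^2/2$, and the second terms add up to at least $I/2$. ■

**Upper bound.** Apply Lemma 8 with $A=\{i:p_i\le t\}$ and integrate over $t\in[0,1]$. By (1),

$$r_r(\mathbf h^{\rm rpc})\le2\sum_{p_a<p_b}(p_b-p_a)f(a,b).$$

Let $e_{ij}=\min\{f(i,j),f(j,i)\}$. Then $|p_i-p_j|=d_{ij}(1-2e_{ij})$ and $R_r^*=\sum_{i<j}d_{ij}e_{ij}$. The Cauchy–Schwarz inequality yields

$$r_r(\mathbf h^{\rm rpc})\le2R_r^*-4\sum_{i<j}d_{ij}e_{ij}^2\le2R_r^*-\frac{4(R_r^*)^2}N .$$

Add $R_r^*$ and divide by $N$.

**Lower bound.** Fix $\delta$ and set $m=\lceil2n\delta\rceil-2$. For large $n$, we have $1\le m\le n-2$ and $\delta>\frac{m+1}{2n}$. On $\mathbf Q_{m,\delta}$ we have $N=n-1$, and $R_r^*\to(n-1)\delta$ as $\epsilon\to0$. By Proposition 1, the regret is at least $m(p_1-p_2)$, which tends to $m(1-2\delta)$.

Now let $n\to\infty$, with $\epsilon$ decreasing fast enough. Then $\rho\to\delta$ and $\liminf r_r/N\ge2\delta(1-2\delta)$. The upper bound gives the matching limit. ■

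## Appendix B. Proof of Theorem 4

The proof gives each label a budget and charges every misordered pair to one of its two labels. The charging step resembles the comparison of inversions with displacements by Diaconis and Graham (1977).

**Lemma 9** *Let $p_1\le\dots\le p_n$ and $u_i,v_i\ge0$. Let $\mathcal I$ be a set of pairs $a<b$, each satisfying $(b-a+1)(p_b-p_a)\le u_a+v_b$. Then*

$$\sum_{(a,b)\in\mathcal I}(p_b-p_a)\le\sum_i(u_i+v_i).$$

**Proof** Observe that

$$(b-a+1)(p_b-p_a)=\sum_{j=a}^b(p_j-p_a)+\sum_{j=a}^b(p_b-p_j).$$

For each pair in $\mathcal I$, either the first sum is at most $u_a$ or the second is at most $v_b$. Fix $a$, and let $b^*$ be its largest partner of the first kind. All its partners of that kind together contribute at most $\sum_{j=a}^{b^*}(p_j-p_a)\le u_a$. Likewise, for fixed $b$, the pairs of the second kind contribute at most $v_b$. ■

**Notation.** Mixing $\mathbf P$ with small masses on $0_n$ and $1_n$ leaves every vote unchanged, and changes the regret and the covariances continuously. We may therefore assume $0<p_1\le\dots\le p_n<1$.

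Let $\gamma_{ij}=\operatorname{Cov}(Y_i,Y_j)$ for $i\ne j$, and set $\gamma_{ii}=0$. Define

$$D_{ij}=p_iq_j+p_jq_i,\qquad W_{ij}=D_{ii}+(p_i-p_j)^2,\qquad c^\pm_{ij}=\frac{2\gamma^\pm_{ij}W_{ij}}{D_{ij}} .$$

Expanding shows that $W_{ij}+W_{ji}=2D_{ij}$. Hence

$$\sum_{i\ne j}(c^+_{ij}+c^-_{ij})=4\sum_{i<j}|\gamma_{ij}|. \tag{4}$$

For $i<j$, let $g_{ij}=f(j,i)-f(i,j)$, and set $g_{ii}=0$. Since $d_{ij}=D_{ij}-2\gamma_{ij}$, we have $g_{ij}=(p_j-p_i)/(D_{ij}-2\gamma_{ij})$, read as 0 if $p_i=p_j$. For independent labels this would equal

$$G_{ij}=\frac{p_j-p_i}{D_{ij}}=1-\frac{2p_iq_j}{D_{ij}}=\tanh\Big(\frac12\log\frac{p_j}{q_j}-\frac12\log\frac{p_i}{q_i}\Big).$$

For $i\le j$, put

$$\lambda_{ij}=\frac{2\gamma^-_{ij}}{D_{ij}+2\gamma^-_{ij}},\qquad \kappa_{ij}=\frac{\gamma^+_{ij}}{p_iq_j}.$$

The four joint probabilities of $Y_i$ and $Y_j$ are nonnegative, so $\gamma^+_{ij}\le p_iq_j$ and $\gamma^-_{ij}\le\min\{p_ip_j,q_iq_j\}$. Thus $\kappa_{ij}\le1$, and

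$$\lambda_{ij}\le\min\Big\{\frac{2p_ip_j}{p_i+p_j},\frac{2q_iq_j}{q_i+q_j}\Big\}\le2\min\{p_i,q_j\}. \tag{5}$$

Moreover,

$$(1-\lambda_{ij})G_{ij}\le g_{ij}\le(1-\kappa_{ij})G_{ij}+\kappa_{ij}. \tag{6}$$

This is immediate if $p_i=p_j$ or $\gamma_{ij}\le0$. Otherwise it holds because $\gamma\mapsto(p_j-p_i)/(D_{ij}-2\gamma)$ is increasing and convex on $[0,p_iq_j]$, with endpoint values $G_{ij}$ and 1. Finally, the definitions give

$$c^-_{ij}\ge\lambda_{ij}W_{ij},\qquad c^+_{ij}=\kappa_{ij}(1-G_{ij})W_{ij}. \tag{7}$$

**Lemma 10** *Let $a<b$, $\Delta=p_b-p_a$ and $M=D_{ab}+\Delta^2$. Then*

1. *$M(g_{aj}+g_{jb})\ge\Delta-c^-_{aj}-c^-_{bj}$ for $a\le j\le b$;*
2. *$M(g_{aj}-g_{bj})\ge-c^-_{aj}-c^+_{bj}$ for $j>b$;*
3. *$M(g_{jb}-g_{ja})\ge-c^+_{aj}-c^-_{bj}$ for $j<a$.*

**Proof** Put $\omega=1-2p_a$, so that $D_{ab}=D_{aa}+\omega\Delta$. Replacing $\mathbf Y$ by $1_n-\mathbf Y$ reverses the order of the labels. It preserves $D$, $W$, $\gamma$, $M$, and the values of $g$ and $G$ on each pair. We call this the complement symmetry.

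*Part 1.* The function $\tanh$ is subadditive on $[0,\infty)$, so $\Delta=D_{ab}G_{ab}\le D_{ab}(G_{aj}+G_{jb})$. It suffices to prove

$$Mg_{aj}+c^-_{aj}\ge D_{ab}G_{aj},$$

because the complement symmetry then gives $Mg_{jb}+c^-_{bj}\ge D_{ab}G_{jb}$.

Write $x=G_{aj}$ and $\lambda=\lambda_{aj}$. By (6) and (7), it is enough to show $(1-\lambda)Mx+\lambda D_{aa}\ge D_{ab}x$, that is,

$$\lambda\big(x\omega\Delta-(1-x)D_{aa}\big)\le(1-\lambda)x\Delta^2. \tag{8}$$

This is clear when $\omega\le0$, so assume $\omega>0$.

Suppose $\Delta\ge D_{aa}$. We have $\lambda/(1-\lambda)=2\gamma^-_{aj}/D_{aj}\le2p_ap_j/(p_jq_a)$ and $\omega\le q_a^2$. Therefore $\lambda\omega\le(1-\lambda)2p_aq_a\le(1-\lambda)\Delta$, which gives (8).

Suppose instead $\Delta<D_{aa}=2p_aq_a$. Then $q_j\ge q_a-\Delta\ge q_a\omega$, so

$$(p_j-p_a)\omega\le2p_aq_a\omega\le2p_aq_j.$$

Dividing by $D_{aj}$ gives $x\omega\le1-x$. Hence the left-hand side of (8) is nonpositive.

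*Part 2.* Write $x=G_{aj}$, $y=G_{bj}$, $\lambda=\lambda_{aj}$, $\kappa=\kappa_{bj}$ and $t=p_j-p_b$. By (6), (7) and $W_{bj}\ge D_{bb}$, it suffices to prove

$$\lambda(Mx-W_{aj})\le(1-\kappa)\,M(x-y)+\kappa\big[(1-y)D_{bb}-(1-x)M\big]. \tag{9}$$

We show that $K=\Delta(1-y)\,q_a\min\{1,2q_b\}$ lies between the two sides.

Consider the right-hand side first. The subtraction formula for $\tanh$ gives $x-y=G_{ab}(1-xy)$. Hence

$$M(x-y)\ge\Delta(1-xy)\ge\Delta(1-y)\ge K.$$

Next, $M\le(1+\Delta)D_{ab}$ because $\Delta\le D_{ab}$. The identity $D_{bb}D_{aj}-D_{ab}D_{bj}=\Delta t$ shows that $D_{ab}/D_{aj}\le D_{bb}/D_{bj}$. Consequently,

$$(1-x)M\le(1+\Delta)\,2p_aq_j\frac{D_{bb}}{D_{bj}}=(1+\Delta)\,2p_aq_b(1-y).$$

The square bracket in (9) is therefore at least

$$2q_b(1-y)\big(p_b-(1+\Delta)p_a\big)=2q_aq_b\Delta(1-y)\ge K.$$

So the right-hand side of (9) is at least $K$.

For the left-hand side,

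$$Mx-W_{aj}\le M-W_{aj}=\omega\Delta+\Delta^2-(\Delta+t)^2\le\Delta(\omega-2t)\le\Delta q_a(1-2t).$$

If $t\ge1/2$, this is nonpositive and (9) follows. Let $t<1/2$. By (5), $\lambda\le2\min\{p_b,q_j\}$. Also $\max\{p_b,q_j\}\ge(1-t)/2$, since $p_b+q_j=1-t$. Using $D_{bj}=2p_bq_j+t$, we get

$$\frac\lambda{1-y}=\lambda+\frac{\lambda t}{2p_bq_j}\le\lambda+\frac{2t}{1-t}.$$

It follows that

$$\frac{(1-2t)\lambda}{1-y}\le(1-2t)\lambda+2t\le\min\{1,2q_j+2t\}=\min\{1,2q_b\}.$$

So the left-hand side of (9) is at most $K$.

*Part 3* follows from Part 2 by the complement symmetry. ■

**Upper bound.** Define the budgets

$$u_i=\sum_{j<i}c^+_{ij}+\sum_{j>i}c^-_{ij},\qquad v_i=\sum_{j<i}c^-_{ij}+\sum_{j>i}c^+_{ij}.$$

For $a<b$,

$$2(s_b-s_a)=\sum_{j<a}(g_{jb}-g_{ja})+\sum_{j=a}^b(g_{aj}+g_{jb})+\sum_{j>b}(g_{aj}-g_{bj}).$$

Multiplying by $M$ and applying Lemma 10 to each term gives

$$2M(s_b-s_a)\ge(b-a+1)(p_b-p_a)-u_a-v_b .$$

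If RPC ranks $a$ above $b$, the left-hand side is nonpositive. Lemma 9 therefore applies to the set of all such pairs. By (1) and (4),

$$r_r(\mathbf h^{\rm rpc})\le\sum_i(u_i+v_i)=4\sum_{i<j}|\gamma_{ij}|.$$

**Lower bound.** The labels are no longer numbered by their marginals. Fix $p\in(0,1)$ and $0<c<4(1-p)^2/(n-1)$. Let $Y_1$ have marginal $p$, and let $Y_2\le Y_1$ have marginal $\epsilon$. Let $Y_3,\dots,Y_n$ have marginal $p+c\epsilon$ and be independent of each other and of $(Y_1,Y_2)$. The only nonzero covariance is $\operatorname{Cov}(Y_1,Y_2)=\epsilon(1-p)$.

For $b\ge3$, using $f(1,2)=1$,

$$s_1-s_b=f(2,b)-(n-1)\Big(f(b,1)-\frac12\Big)=\frac{(1-p)\epsilon}{p}-\frac{(n-1)c\epsilon}{4p(1-p)}+O(\epsilon^2).$$

This is positive for small $\epsilon$. Label 1 is then ranked above labels $3,\dots,n$, so the regret is at least $(n-2)c\epsilon$. Its ratio to the covariance is at least $(n-2)c/(1-p)$. Letting $c$ approach its upper limit and then $p\to0$ gives $4(n-2)/(n-1)$. ■

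## Appendix C. Proof of Theorem 5

For $0<\theta\le1$, draw a labelling from $\mathbf P$ with probability $\theta$, and take $0_n$ otherwise. The votes do not change, and the regret is multiplied by $\theta$. The new covariances are $\theta\,\mathbf P(Y_i=Y_j=1)-\theta^2p_ip_j$. Theorem 4 gives

$$r_r(\mathbf h^{\rm rpc})\le4\sum_{i<j}\big|\mathbf P(Y_i=Y_j=1)-\theta p_ip_j\big| ,$$

and the bound follows as $\theta\to0$.

For sharpness, fix $0<c<4/(n-1)$. Give probability $1/n-\epsilon$ to $\{1\}$, probability $\epsilon$ to $\{1,2\}$, and probability $1/n+c\epsilon$ to each $\{b\}$ with $b\ge3$. Put the remaining mass on $0_n$. For $b\ge3$,

$$s_1-s_b=f(2,b)-(n-1)\Big(f(b,1)-\frac12\Big)=n\epsilon\Big(1-\frac{(n-1)c}4\Big)+O(\epsilon^2),$$

which is positive for small $\epsilon$. The regret is at least $(n-2)c\epsilon$, while $\sum_{i<j}\mathbf P(Y_i=Y_j=1)=\epsilon$. Hence the constant cannot be less than $4(n-2)/(n-1)$. ■

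## Appendix D. Proof of Theorem 6

That each supremum is at least the stated value is the content of Theorems 3, 4 and 5 of Mello et al. (2022). We prove the reverse inequalities. Write $\mathbf h=\mathbf h^{\rm clr}$. By (2) and (3),

$$(n+1)p_i-n\le\mu_i\le(n+1)p_i-1. \tag{10}$$

**Subset 0/1 loss.** The regret is at most the probability of the mode. If this probability exceeds $n/(n+1)$, then (10) shows that CLR predicts the mode, and the regret is zero.

Now let $L$ be $L_J$ or $L_F$, and let $\mathbf y$ be optimal for $L$.

**The case $\mathbf y=0_n$.** We may assume $\mathbf h\ne0_n$. By (10), every $i\in\mathbf h$ has $p_i>1/(n+1)$. Hence $\mathbf P(0_n)\le n/(n+1)$, and

$$1-R_J(\mathbf h)\ge\frac{\mathbb E|\mathbf Y\cap\mathbf h|}n\ge\frac1{n(n+1)},\qquad 1-R_F(\mathbf h)\ge\frac{2\,\mathbb E|\mathbf Y\cap\mathbf h|}{n+|\mathbf h|}\ge\frac2{(n+1)^2}.$$

The regret equals $\mathbf P(0_n)-(1-R_L(\mathbf h))$, and both bounds follow.

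**The case $\mathbf y\ne0_n$.** Put $\tau=R_J(\mathbf y)$, $e_i=\mathbf P(Y_i\ne y_i)$ and $H=\sum_ie_i$. The loss $L_J(\mathbf Y,\mathbf y)$ is at least $|\mathbf Y\triangle\mathbf y|/n$ and at least $|\mathbf y\setminus\mathbf Y|/|\mathbf y|$. Therefore

$$H\le n\tau,\qquad\sum_{i\in\mathbf y}q_i\le|\mathbf y|\,\tau. \tag{11}$$

For $n\ge50$, both claimed values are at least $1-1.1/n\ge0.978$. Suppose that the regret exceeds the claimed value. Then $R_L(\mathbf y)<1.1/n$, so $\tau<2.2/n\le0.044$ and $H<2.2$. We derive a contradiction in three steps.

*Step 1: $|\mathbf h\triangle\mathbf y|\le13$.* Let $A=\{i\notin\mathbf y:\mu_i\ge0,\ p_i\le1/2\}$ and take $i\in A$.

For $j\in\mathbf y$ we have $\mathbf P(Y_i>Y_j)\le q_j$ and $\mathbf P(Y_j>Y_i)\ge1/2-q_j$. These give $f(i,j)\le2q_j$ when $q_j<1/2$, and that bound is trivial otherwise. Thus $f(i,j)-q_j\le e_j$.

For $j\notin\mathbf y$ we have $f(i,j)-q_j=e_j-f(j,i)$. Since also $2p_i-1\le e_i-1/2$, equation (2) yields

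$$0\le\mu_i\le H-\frac12-\sum_{j\in A\setminus\{i\}}f(j,i).$$

Summing over $i\in A$ gives $0\le|A|(H-|A|/2)$, so $|A|\le2H$.

Complementing all labels changes the sign of every $\mu_i$. Hence at most $2H$ labels of $\mathbf y\setminus\mathbf h$ have $e_i\le1/2$. At most $2H$ labels have $e_i>1/2$. Altogether $|\mathbf h\triangle\mathbf y|\le6H<14$.

*Step 2: $\mathbf h$ meets $\mathbf y$.* Otherwise $|\mathbf y|\le13$, and $\sum_jp_j\le|\mathbf y|+H<16$. By (11), some $i\in\mathbf y$ has $q_i\le\tau$.

For every $j\ne i$ we have $f(j,i)\le p_j/p_i$. This is trivial if $p_j\ge p_i$. If $p_j<p_i$, put $c=\mathbf P(Y_i=Y_j=1)$; then $f(j,i)\le(p_j-c)/(p_i-c)\le p_j/p_i$. Therefore

$$\mu_i=1-2q_i-\sum_{j\ne i}\big(f(j,i)-p_j\big)\ge1-2\tau-\frac{16\tau}{1-\tau}>0 .$$

So $i\in\mathbf h$, contrary to the assumption.

*Step 3.* The first two steps give $L_J(\mathbf y,\mathbf h)\le13/14$. By the triangle inequality,

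$$r_L(\mathbf h)\le R_J(\mathbf h)\le\frac{13}{14}+\tau<0.973,$$

which is the required contradiction. ■

## Appendix E. Proof of Theorem 7

**Subset 0/1 loss, upper bound.** The regret is at most the probability of the mode $\mathbf y$. Suppose this probability is $1-\delta>n/(n+2)$, and take $a\notin\mathbf y$ and $b\in\mathbf y$.

By (3), $f(i,j)\le\delta$ whenever $i\notin\mathbf y$ and $j\in\mathbf y$. Thus $f(a,j)-f(b,j)\le\delta$ for each third label $j$, whether or not $j\in\mathbf y$. Also, $f(a,b)-f(b,a)$ and $p_a-p_b$ are both at most $2\delta-1$. Hence

$$(s_a+p_a)-(s_b+p_b)\le(n+2)\delta-2<0 .$$

So $\mathbf y$ is a prefix, and the regret is zero.

**Subset 0/1 loss, lower bound.** Take $\mathbf Q_{1,\delta}$ with $2/(n+2)<\delta<1/2$ and $\epsilon$ small. By Proposition 1, label 1 is not first. Its CLR score tends to $n(1-\delta)>n/2$, while that of label $n$ tends to $(n-3)/2+2\delta<n/2$. So label 1 is not last either.

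Neither $\mathbf y^{(1)}$ nor its complement is then a prefix, and every prefix has probability at most $\epsilon$. The regret tends to $1-\delta$ as $\epsilon\to0$. Let $\delta\downarrow2/(n+2)$.

**Jaccard distance and F-measure, lower bound.** The claim is trivial for $n\le25$. Otherwise take $\mathbf Q_{m,\delta}$ with $m=\lceil\sqrt n\rceil$ and $\delta=(m+3)/(2n)$.

By Proposition 1, every prefix containing label 1 has at least $m+1$ labels. Every prefix therefore has loss at least $1-2/(m+2)$ on $\mathbf y^{(1)}$, for both metrics. Compare with the prediction $\mathbf y^{(1)}$ and let $\epsilon\to0$. The supremum of the regret is at least

$$(1-\delta)\Big(1-\frac2{m+2}\Big)-\delta\ge1-\frac{m+3}n-\frac2{m+2}\ge1-\frac5{\sqrt n}.$$

**Jaccard distance and F-measure, upper bound.** Let $\mathbf y$ be optimal for $L_J$, with $\tau=R_J^*$ and $k=|\mathbf y|$. If $k=0$, then $\mathbf y$ is a prefix and the Jaccard regret is zero. Assume $k\ge1$.

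Add the artificial label 0, with $f(i,0)=p_i$ and $f(0,i)=q_i$. The scores of the real labels in this system are their CLR scores. By (3) and (11), the total vote for labels outside $\mathbf y$, including 0, against labels of $\mathbf y$ is at most

$$k\sum_{a\in\{1,\dots,n\}\setminus\mathbf y}p_a+(n+1-k)\sum_{b\in\mathbf y}q_b\le2kn\tau .$$

By Lemma 8, at most $4kn\tau$ pairs have a label outside $\mathbf y$ above a label of $\mathbf y$.

Let $\mathbf h$ be the shortest prefix containing $\lceil k/2\rceil$ labels of $\mathbf y$. Each label of $\mathbf h\setminus\mathbf y$ lies above at least $k/2$ labels of $\mathbf y$, so $|\mathbf h\setminus\mathbf y|\le8n\tau$. Hence

$$1-L_J(\mathbf y,\mathbf h)\ge\frac{k/2}{k+8n\tau}\ge\frac1{2+16n\tau}.$$

The regret of $\mathbf h$ is at most $1-\tau$. By the triangle inequality it is also at most $L_J(\mathbf y,\mathbf h)$. Therefore

$$1-r_J(\mathbf h^{\rm cut})\ge\max\Big\{\tau,\frac1{2+16n\tau}\Big\}\ge\frac1{5\sqrt n},$$

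since $\tau<1/(5\sqrt n)$ implies $2+16n\tau<2+3.2\sqrt n\le5\sqrt n$.

Finally, for either loss, $1-r_L(\mathbf h^{\rm cut})=R_L^*+\max_{\mathbf h}(1-R_L(\mathbf h))$, where the maximum is over prefixes. From $L_J/2\le L_F\le L_J$, this quantity for F-measure is at least half of its value for Jaccard distance. It is thus at least $1/(10\sqrt n)$. ■
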